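\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{task}[theorem]{Task}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\title{Quantum Non-Identical Mean Estimation:\\ A Short Proof with Two Queries per Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Li, Wang, Xue, Zhang and Zhong proved that the approximately common mean of different bounded or sub-Gaussian random variables can be estimated with a near-quadratic quantum speed-up, if each variable may be queried logarithmically many times. We give a short proof from first principles that needs only two queries per variable and saves a logarithmic factor in the total cost. Technically, one query and its inverse apply an exact phase gate determined by the mean with probability at least one half, and a failed attempt is detected and undone. The rest is a mean and variance calculation. In a separate section we reprove their two lower bounds using random signs. It follows that one query per variable gives no speed-up, whatever the workspace, and that our estimators are optimal for every constant number of queries per variable greater than one.
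\end{abstract}

\section{Introduction}

Estimating the mean of a random variable of variance $\sigma^2$ to additive error $\epsilon$ takes $\Theta(\sigma^2/\epsilon^2)$ classical samples in the worst case. A quantum computer that can run the sampler coherently, forwards and backwards, needs only $O(\sigma/\epsilon)$ runs \cite{BHMT,Mon,KO}.

The classical estimator still works when each sample comes from a different distribution, provided that the means nearly agree. The standard quantum estimators do not. They repeat a single Grover-type operator built from the sampler, and a change of sampler, even one that only affects its garbage register, changes that operator.

Hu, Li, Wang, Xue, Zhang and Zhong \cite{Hu} formalized this as the \emph{quantum non-identical mean estimation problem}: there are $T$ samplers, and each may be used $m$ times. Their main theorem \cite[Theorem~1.1]{Hu} recovers a near-quadratic speed-up for bounded and sub-Gaussian variables when $m$ is logarithmic in $1/\epsilon$. Both the logarithm and most of the proof come from making the different samplers approximate one common unitary. We show that this step can be avoided.

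\subsection{Contributions}

Throughout, all means lie within $c\epsilon$ of an unknown $\mu$, where $c<1$ is any fixed constant (Task~\ref{task}). Our main result is a new proof of the theorem of \cite{Hu}, in the following stronger form.

\begin{theorem}[Informal version of Theorems~\ref{thm:bounded} and~\ref{thm:subg}]\label{thm:main}
For small $\epsilon$ and every $m\ge2$, a quantum algorithm estimates $\mu$ to additive error $\epsilon$ with
\begin{itemize}
\item $O\bigl(\frac{H-L}{\epsilon}\bigr)$ oracles and total queries, when the variables take values in $[L,H]$;
\item $O\bigl(\frac K\epsilon\sqrt{\log(K/\epsilon)}\bigr)$ oracles and total queries, when they are sub-Gaussian with parameter $K$.
\end{itemize}
\end{theorem}

The formal statements in \cite[Theorems~3.1 and~3.5]{Hu} use the same numbers of oracles, but query each one logarithmically often. They also assume $c\le1/2$ and $\epsilon=O\bigl(\frac{(\mu-L)(H-\mu)}{H-L}\bigr)$ in the bounded case, and $c\le 1/4$ in the sub-Gaussian case. We do not need these assumptions.

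The next two results show that Theorem~\ref{thm:main} is sharp. They play no part in its proof.

\begin{theorem}[Informal version of Theorem~\ref{thm:one}]\label{thm:one-inf}
For $m=1$ and variables of variance at most $\sigma^2$, every quantum algorithm needs $T=\Omega(\sigma^2/\epsilon^2)$.
\end{theorem}

\begin{theorem}[Informal version of Theorem~\ref{thm:many}]\label{thm:many-inf}
For every $m\ge1$, Bernoulli variables require $T=\Omega\bigl(\frac1{\epsilon m^2}\bigr)$, and sub-Gaussian variables require $T=\Omega\bigl(\frac{K}{\epsilon m^2}\sqrt{\log(K/\epsilon)}\bigr)$.
\end{theorem}

Theorem~\ref{thm:one-inf} is \cite[Theorem~1.2]{Hu} without its restriction on the workspace. The Bernoulli bound is \cite[Theorem~1.3]{Hu} without the condition $\epsilon=O(1/m^2)$.

\begin{corollary}
For variables in $[0,1]$, the number of oracles needed is $\Theta(1/\epsilon^2)$ if $m=1$, and $\Theta(1/\epsilon)$ for every constant $m\ge2$.
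\end{corollary}
\begin{proof}
The empirical mean gives the upper bound for $m=1$. The other bounds are Theorems~\ref{thm:bounded}, \ref{thm:one} (with $\sigma=1/2$, after a shift) and~\ref{thm:many}.
\end{proof}

\subsection{Techniques}

\subsubsection{Upper Bound}

The algorithm of \cite{Hu} starts from an uncomputation trick of Cornelissen and Hamoudi \cite{CH}: query, copy a flag qubit, and undo the query. This leaves a clean branch and a garbage branch. The garbage is suppressed by fixed-point search \cite{YLC}, and the resulting circuits are substituted into amplitude estimation \cite{BHMT}. One then bounds the accumulated error and inverts a function whose derivative vanishes at the endpoints.

We also query and then undo the query, but we choose the gate in between so that \emph{both} branches act unitarily on a second register. The branch can then simply be measured. The clean outcome applies the phase $2\arctan\mu_j$ exactly, where $\mu_j$ is the mean of the current variable. The other outcome applies a known reflection, which we undo before moving to the next oracle (Lemma~\ref{lem:gate}). We accumulate $O(1/\epsilon)$ such phases and measure in the Fourier basis. The outcome has the right expectation and standard deviation $O(\epsilon)$ even though the phases differ (Lemma~\ref{lem:readout}), so an average of constantly many outcomes suffices. No unitary is approximated, and the only outside facts used are the inequalities of Markov and Chebyshev.

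\paragraph{Earlier work.}
Lemma~\ref{lem:gate} is a variant of the gearbox circuit of Wiebe and Kliuchnikov \cite[Theorem~1]{WK}, a repeat-until-success circuit \cite{PS} designed for gate synthesis. The sine state and Fourier measurement in Lemma~\ref{lem:readout} are standard in optimal phase estimation \cite{LP,BDM}. The sub-Gaussian case follows the centre-and-truncate reduction of \cite{Hu}, with a single sample as the centre, as in \cite{Mon}. What we add is the observation that the gearbox circuit removes all dependence on the oracle except its mean, together with the analysis for unequal phases.

The closest alternative route is the probability-to-phase oracle conversion of Gily\'en, Arunachalam and Wiebe \cite{GAW}, or the phase shifter that Oshio, Wada and Yamamoto \cite{OWY} use for parallel amplitude estimation. These conversions are approximate. They rest on linear combinations of unitaries or quantum signal processing, and they again cost logarithmically many queries per oracle. Estimation under drift is also studied in \cite{HCC}, under the additional assumption that the whole oracle is Lipschitz in the mean.

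\subsubsection{Lower Bound}

We give every oracle its own random signs. For $m=1$, averaging over the signs turns a query into a classical coin toss. For general $m$, it cancels the first-order term in a hybrid argument \cite{BBBV}. The principle that randomness in an oracle can destroy a Grover speed-up appears in \cite{RS,BKS,TW}. The proof for $m=1$ in \cite{Hu} goes through a parallel counting bound of Burchard \cite{Bur}, in whose derivation an error was later reported \cite[Appendix~C]{OWY}. Our proof does not use that bound.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model and proves the two subroutines. Section~\ref{sec:upper} completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $\ket\zero$ for the all-zero state of a register, and we omit tensor factors equal to the identity. A \emph{reflection} is a Hermitian unitary $P$. It satisfies $e^{isP}=\cos(s)I+i\sin(s)P$ for real $s$.

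\subsection{Input Model}

We use the model of \cite{Hu}.

\begin{definition}[Oracle and query]
Let $X$ take finitely many real values, with probabilities $p(x)$. An \emph{oracle for $X$} is any unitary $O$ with
\[
O\ket\zero=\sum_x\sqrt{p(x)}\,\ket{\psi_x}\ket x,
\]
where the garbage states $\ket{\psi_x}$ are unknown unit vectors. A \emph{query}, also called a quantum experiment, is one use of $O$ or $O^\dagger$, possibly controlled. All other operations are free.
\end{definition}

For a known function $g$, computing $g(x)$ into a new register turns an oracle for $X$ into an oracle for $g(X)$, with the old value as part of the garbage. So variables can be rescaled or clipped without extra queries.

\begin{task}[Quantum non-identical mean estimation]\label{task}
Fix a constant $c\in[0,1)$. We are given $\epsilon>0$, an integer $m$, and oracles $O_1,\dots,O_T$ for variables $X_1,\dots,X_T$ whose means satisfy $|\mu_j-\mu|\le c\epsilon$ for an unknown $\mu$. With at most $m$ queries to each oracle, output $\tilde\mu$ such that $\Pr[|\tilde\mu-\mu|\le\epsilon]\ge2/3$.
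\end{task}

Constants in $O(\cdot)$ may depend on $c$.

\subsection{Quantum Subroutines}

The first subroutine turns a mean into a phase.

\begin{lemma}[Exact phase gate]\label{lem:gate}
Let $O$ be an oracle for a variable with values in $[-1,1]$ and mean $a$, and let $P$ be a known reflection on another register. There is a procedure that uses $O$ once and $O^\dagger$ once and reports success with probability $(1+a^2)/2$, whatever the state of that register. On success it applies $e^{i\arctan(a)P}$ to the register. On failure it leaves the register unchanged.
\end{lemma}

\begin{proof}
Add one qubit to the oracle's register and define the reflection
\[
R=\sum_x \ket x\bra x\otimes\begin{pmatrix}x&\sqrt{1-x^2}\\ \sqrt{1-x^2}&-x\end{pmatrix},
\]
with the identity as the block for any label $x\notin[-1,1]$. Then $\bra\zero O^\dagger RO\ket\zero=\sum_xp(x)x=a$, so $O^\dagger RO\ket\zero=a\ket\zero+\ket g$ for some vector $\ket g\perp\ket\zero$. Apply the unitary
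\[
V=O^\dagger\, e^{i\frac\pi4R\otimes P}\,O=\tfrac1{\sqrt2}\bigl(I+i\,O^\dagger RO\otimes P\bigr).
\]
For every state $\ket\phi$ of the other register,
\begin{equation}\label{eq:key}
V\ket\zero\ket\phi=\tfrac1{\sqrt2}\,\ket\zero\otimes(I+iaP)\ket\phi+\tfrac i{\sqrt2}\,\ket g\otimes P\ket\phi .
\end{equation}
Measure whether the first register is $\ket\zero$, report success if it is, and discard that register. Since $I+iaP=\sqrt{1+a^2}\,e^{i\arctan(a)P}$, success has the stated probability and effect. On failure the remaining state is $P\ket\phi$, and we apply $P$ to restore $\ket\phi$.
\end{proof}

The second subroutine reads out a sequence of nearly equal phases. For $N\ge4$, a \emph{clock} is a register with basis $\ket0,\dots,\ket{N-1}$. Put
\[
w_t=\sqrt{2/N}\,\sin(\pi t/N),\qquad \kappa=\cos(\pi/N),\qquad S\ket t=\ket{(t-1)\bmod N}.
\]
Then $w_0=w_N=0$ and $\sum_{t=0}^{N-1}w_t^2=1$. To \emph{read} a clock, measure it in the eigenbasis of $S$, which is the Fourier basis, and return $Y=\operatorname{Im}(\zeta)/\kappa$, where $\zeta$ is the observed eigenvalue.

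\begin{lemma}[Reading unequal phases]\label{lem:readout}
Let $\alpha_1,\dots,\alpha_{N-1}\in[\theta-\gamma,\theta+\gamma]$, and read a clock in the state
\begin{equation}\label{eq:clock}
\ket\phi=\sum_{t=0}^{N-1}w_t\,e^{i(\alpha_1+\dots+\alpha_t)}\ket t .
\end{equation}
Then $\E Y$ is a convex combination of the numbers $\sin\alpha_t$, and $\Var Y\le2(\pi^2/N^2+\gamma^2)$.
\end{lemma}

\begin{proof}
All sums run over $1\le t\le N-1$. Multiplying the identity $w_{t-1}+w_{t+1}=2\kappa w_t$ by $w_t$ and summing shows that the nonnegative weights $w_{t-1}w_t$ add up to $\kappa$. As $w_0=0$,
\[
\E\zeta=\bra\phi S\ket\phi=\sum_t w_{t-1}w_t\,e^{i\alpha_t}.
\]
Taking imaginary parts proves the first claim. For the second, use $\cos u\ge1-u^2/2$ twice:
\[
\kappa^2\Var Y\le\E|\zeta-e^{i\theta}|^2=2-2\sum_t w_{t-1}w_t\cos(\alpha_t-\theta)
\le2(1-\kappa)+\kappa\gamma^2\le\frac{\pi^2}{N^2}+\gamma^2 .
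\]
Finally, $\kappa^2\ge1/2$ because $N\ge4$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

We treat bounded variables first and then reduce the sub-Gaussian case to them.

\subsection{Mean Estimation of Bounded Random Variables}

\begin{theorem}\label{thm:bounded}
Suppose that $m\ge2$ and that the variables in Task~\ref{task} take values in $[L,H]$. For every $\epsilon>0$ there is $T_0=O\bigl(1+\frac{H-L}\epsilon\bigr)$ such that, if $T\ge T_0$, the task can be solved with success probability at least $4/5$ and at most $2T_0$ queries.
\end{theorem}

\begin{algorithm}[ht]
\caption{Mean estimation for variables in $[-\frac12,\frac12]$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $N=\lceil\pi/\epsilon\rceil+3$, $r=\lceil110/(1-c)^2\rceil$, $T_0=20rN$ and $f(x)=2x/(1+x^2)$.
\STATE Prepare $r$ clocks, each in the state $\sum_tw_t\ket t$.
\FOR{each clock and each $k=1,\dots,N-1$}
\STATE Let $P_k\ket t=\ket t$ for $t\ge k$, and $P_k\ket t=-\ket t$ for $t<k$.
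\STATE Run Lemma~\ref{lem:gate} on the clock with $P=P_k$ until it succeeds, taking the next unused oracle for each attempt. Abort if this would require more than $T_0$ oracles overall.
\ENDFOR
\STATE Read the clocks, and let $\bar Y$ be the average of the $r$ readings.
\STATE Output the $\tilde\mu\in[-\frac12,\frac12]$ for which $f(\tilde\mu)$ is closest to $\bar Y$.
\end{algorithmic}
\end{algorithm}

\begin{proof}
An affine change of variables, which divides $\epsilon$ by $H-L$, lets us assume $[L,H]=[-\frac12,\frac12]$. Run Algorithm~\ref{alg}. It uses at most $T_0$ oracles and queries each of them twice.

\emph{Aborting is unlikely.} The algorithm needs fewer than $rN$ successes, and each attempt succeeds with probability at least $1/2$ regardless of the past. A fair coin takes $2rN$ tosses on average to show $rN$ heads. By Markov's inequality, the algorithm aborts with probability at most $2rN/T_0=1/10$. From now on, condition on any record of successes and failures in which it does not abort.

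\emph{The readings concentrate.} Up to a global phase, a success with $O_j$ and $P_k$ multiplies the basis states $\ket t$ with $t\ge k$ by $e^{2i\arctan\mu_j}$ and fixes the others. So the clocks end in a product of states of the form \eqref{eq:clock}, in which each $\alpha_k$ equals $2\arctan\mu_j$ for some $j$. These angles lie within $2\epsilon$ of $2\arctan\mu$, and $\sin(2\arctan\mu_j)=f(\mu_j)$. The readings are independent, so Lemma~\ref{lem:readout} and the intermediate value theorem give
\[
\Var\bar Y\le\frac{10\epsilon^2}{r},\qquad \E\bar Y=f(\mu^*)\quad\text{for some }\mu^*\in[\min_j\mu_j,\max_j\mu_j].
\]
By Chebyshev's inequality, $|\bar Y-f(\mu^*)|\le\frac{24}{25}(1-c)\epsilon$ except with probability at most $\frac{10}{110}\bigl(\frac{25}{24}\bigr)^2<\frac1{10}$.

\emph{The output is accurate.} On $[-\frac12,\frac12]$ we have $f'(x)=2(1-x^2)/(1+x^2)^2\ge\frac{24}{25}$. Also, $f(\tilde\mu)$ is the projection of $\bar Y$ onto an interval containing $f(\mu^*)$. Hence
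\[
\tfrac{24}{25}\,|\tilde\mu-\mu^*|\le|f(\tilde\mu)-f(\mu^*)|\le|\bar Y-f(\mu^*)|.
\]
With overall probability at least $4/5$, therefore, $|\tilde\mu-\mu|\le(1-c)\epsilon+|\mu^*-\mu|\le\epsilon$.
\end{proof}

\subsection{Mean Estimation of Sub-Gaussian Random Variables}

\begin{definition}
We call $X$ \emph{sub-Gaussian with parameter $K$} when $\Pr[|X-\E X|\ge t]\le2e^{-t^2/(2K^2)}$ for every $t\ge0$.
\end{definition}

\begin{theorem}\label{thm:subg}
Suppose that $m\ge2$ and that the variables in Task~\ref{task} are sub-Gaussian with parameter $K$. For every $\epsilon>0$ there is $T_1=O\bigl(1+\frac K\epsilon\sqrt{\log(2+K/\epsilon)}\bigr)$ such that, if $T\ge T_1$, the task can be solved with at most $2T_1$ queries.
\end{theorem}

\begin{proof}
Put $\eta=(1-c)\epsilon/2$, $\Delta=K\sqrt{2\ln(2+2K/\eta)}\ge K$ and $B=3K+2\epsilon+\Delta$. Measure $O_1\ket\zero$ to obtain a sample $x_1$ of $X_1$. With probability at least $1-2e^{-9/2}>0.97$ we have $|x_1-\mu_1|\le3K$. Assume this holds. Then $[x_1-B,x_1+B]$ contains $[\mu_j-\Delta,\mu_j+\Delta]$ for every $j$.

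For $j\ge2$, let $X_j'$ be the point of $[x_1-B,x_1+B]$ nearest to $X_j$. Then $|X_j'-X_j|\le\max\{|X_j-\mu_j|-\Delta,0\}$, so
\[
|\E X_j'-\mu_j|\le\int_\Delta^\infty2e^{-t^2/(2K^2)}\,dt
\le\int_\Delta^\infty\frac{2t}{K}\,e^{-t^2/(2K^2)}\,dt
=2Ke^{-\Delta^2/(2K^2)}\le\eta .
\]
The $X_j'$ thus lie in a known interval of length $2B$, and their means are within $\frac{1+c}2\epsilon$ of $\mu$. Apply Theorem~\ref{thm:bounded} to them, with $\frac{1+c}2$ in place of $c$. This uses $O(1+B/\epsilon)$ oracles, which is the claimed bound. The overall success probability is at least $0.97\cdot\frac45>\frac23$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Lower Bound}\label{sec:lower}

As in \cite{Hu}, an algorithm is a circuit that alternates known unitaries with a predetermined sequence of queries and ends with a measurement. We allow any workspace and any order of the queries.

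\subsection{Lower Bound for $m=1$}

\begin{theorem}\label{thm:one}
Let $0<\epsilon\le\sigma/4$. Suppose that an algorithm solves Task~\ref{task} with $m=1$ whenever the variables take values in $\{-\sigma,\sigma\}$ and have a common mean $\mu\in\{-2\epsilon,2\epsilon\}$. Then $T=\Omega(\sigma^2/\epsilon^2)$.
\end{theorem}

\begin{proof}
Label the values $-\sigma,\sigma$ by the states $\ket0,\ket1$ of a qubit. For $p=\frac12\pm\frac\epsilon\sigma$, draw each oracle independently as
\[
O=\begin{pmatrix}d_0&0\\0&d_1\end{pmatrix}G\begin{pmatrix}d_0'&0\\0&d_1'\end{pmatrix},
\qquad G=\begin{pmatrix}\sqrt{1-p}&-\sqrt p\\ \sqrt p&\sqrt{1-p}\end{pmatrix},
\]
with four independent uniform signs $d_u,d'_v$. Signs can be absorbed into the garbage states, so every such $O$ is an oracle for a variable of mean $\pm2\epsilon$. Its controlled version is
\[
\ket0\bra0\otimes I+\sum_{u,v\in\{0,1\}}d_ud_v'\,G_{uv}\,\ket1\bra1\otimes\ket u\bra v .
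\]
The oracle is used at most once, so we may average this gate over its signs separately from the rest of the circuit. The five random variables $1$ and $d_ud'_v$ are orthonormal, so all cross terms vanish. The resulting channel measures the control and, if it is $1$, measures the target and flips it with probability $p$. The inverse gives the same channel, and an uncontrolled query is the case of control $\ket1$.

The algorithm can therefore be simulated from $T$ tosses of a coin of bias $p$. The sign of its output identifies $p$ with probability at least $2/3$. One toss of the two coins has Kullback--Leibler divergence $O(\epsilon^2/\sigma^2)$, so Pinsker's inequality gives $T=\Omega(\sigma^2/\epsilon^2)$.
\end{proof}

\subsection{Lower Bounds for $m\ge1$}

\begin{lemma}\label{lem:hybrid}
Let $X'$ equal a fixed number $h$ with probability $p\in(0,1]$, and be distributed as $X$ otherwise. Suppose that an algorithm with at most $m$ queries per oracle decides, with success probability at least $2/3$, whether its $T$ oracles are all for $X$ or all for $X'$. Then $T\ge1/(15m^2p)$.
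\end{lemma}

\begin{proof}
Choose an oracle $O$ for $X$ and a unit vector $\ket e\perp\ket\zero$ such that $O\ket e=\ket{\psi_*}\ket h$, where $\ket{\psi_*}$ is orthogonal to all the garbage states in $O\ket\zero$. Let $J=\ket e\bra\zero-\ket\zero\bra e$ and $\beta=\arcsin\sqrt p$. Then $O\exp(sJ)$ is an oracle for $X$ when $s=0$, and for $X'$ when $s=\pm\beta$.

Run the algorithm on $O_j=O\exp(s_jJ)$. Let $\ket\Psi$ be its final state and $F(s_1,\dots,s_T)=\bra\Psi\Pi\ket\Psi$ its acceptance probability, where $\Pi$ is a projector. At most $m$ gates depend on $s_j$, and $\|J\|=1$. Hence $\|\partial_j\Psi\|\le m$ and $\|\partial_j^2\Psi\|\le m^2$, which gives $|\partial_j^2F|\le4m^2$ everywhere.

Replace $s_j=0$ by an independent uniform choice of $\pm\beta$, one coordinate at a time. The linear term in Taylor's formula averages to zero, so each replacement changes $\E F$ by at most $2m^2\beta^2$. Thus $\frac13\le2Tm^2\beta^2\le\frac{\pi^2}2Tm^2p$.
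\end{proof}

\begin{theorem}\label{thm:many}
The following hold for Task~\ref{task} with any $m\ge1$.
\begin{enumerate}
\item Let $\epsilon\le1/6$ and $\mu_0\in[0,1]$. Solving the task for all Bernoulli variables with a common mean within $3\epsilon$ of $\mu_0$ requires $T=\Omega\bigl(\frac1{\epsilon m^2}\bigr)$.
\item Let $\epsilon\le K/4$. Solving the task for all sub-Gaussian variables with parameter $K$ requires $T=\Omega\bigl(\frac K{\epsilon m^2}\sqrt{\log(K/\epsilon)}\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we apply Lemma~\ref{lem:hybrid} to a pair with $\E X'-\E X=3\epsilon$, which any estimator of accuracy $\epsilon$ distinguishes.

For the first claim, assume $\mu_0\le1/2$ by symmetry. Take $X$ Bernoulli with mean $\mu_0$, $h=1$ and $p=3\epsilon/(1-\mu_0)\le6\epsilon$.

For the second, take $X=0$, $h=K\sqrt{2\ln(K/\epsilon)}\ge\frac32K$ and $p=3\epsilon/h$. We must check that $X'$ is sub-Gaussian with parameter $K$. For $t\le K$ the required tail bound exceeds $1$. For $K<t\le h$, since $3\epsilon\le K$,
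\[
\Pr[|X'-3\epsilon|\ge t]\le p\le2\epsilon/K=2e^{-h^2/(2K^2)}\le2e^{-t^2/(2K^2)}.
\]
For $t>h$ the tail probability is zero.
\end{proof}

Rescaling the first claim gives $T=\Omega\bigl(\frac{H-L}{\epsilon m^2}\bigr)$ for variables in $[L,H]$ and $\epsilon\le(H-L)/6$. So both bounds in Theorem~\ref{thm:main} are optimal for every constant $m\ge2$.

\begin{thebibliography}{99}

\bibitem{BBBV} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani.
Strengths and weaknesses of quantum computing.
\emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp.
Quantum amplitude amplification and estimation.
\emph{Contemporary Mathematics}, 305:53--74, 2002.

\bibitem{BKS} S.~Buchholz, J.~M. K\"ubler, and B.~Sch\"olkopf.
Multi-armed bandits and quantum channel oracles.
\emph{Quantum}, 9:1672, 2025.

\bibitem{Bur} P.~Burchard.
Lower bounds for parallel quantum counting.
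arXiv:1910.04555, 2019.

\bibitem{BDM} V.~Bu\v{z}ek, R.~Derka, and S.~Massar.
Optimal quantum clocks.
\emph{Physical Review Letters}, 82:2207, 1999.

\bibitem{CH} A.~Cornelissen and Y.~Hamoudi.
A sublinear-time quantum algorithm for approximating partition functions.
In \emph{SODA}, pages 1245--1264, 2023.

\bibitem{GAW} A.~Gily\'en, S.~Arunachalam, and N.~Wiebe.
Optimizing quantum optimization algorithms via faster quantum gradient computation.
In \emph{SODA}, 2019. arXiv:1711.00465.

\bibitem{Hu} Jiachen Hu, Tongyang Li, Xinzhao Wang, Yecheng Xue, Chenyi Zhang, and Han Zhong.
Quantum non-identical mean estimation: Efficient algorithms and fundamental limits.
In \emph{TQC}, LIPIcs 310, pages 9:1--9:21, 2024. Theorem numbers refer to arXiv:2405.12838.

\bibitem{HCC} Jiarui Hu, Sourav Chakraborty, and Lijun Chen.
Non-stationary quantum bandits under a variation budget.
arXiv:2612.36392, 2026.

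\bibitem{KO} R.~Kothari and R.~O'Donnell.
Mean estimation when you have the source code; or, quantum Monte Carlo methods.
In \emph{SODA}, pages 1186--1215, 2023.

\bibitem{LP} A.~Luis and J.~Pe\v{r}ina.
Optimum phase-shift estimation and the quantum description of the phase difference.
\emph{Physical Review A}, 54:4564, 1996.

\bibitem{Mon} A.~Montanaro.
Quantum speedup of Monte Carlo methods.
\emph{Proceedings of the Royal Society A}, 471:20150301, 2015.

\bibitem{OWY} K.~Oshio, K.~Wada, and N.~Yamamoto.
Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit.
arXiv:2508.06121, 2025.

\bibitem{PS} A.~Paetznick and K.~M. Svore.
Repeat-until-success: Non-deterministic decomposition of single-qubit unitaries.
\emph{Quantum Information and Computation}, 14:1277--1301, 2014.

\bibitem{RS} O.~Regev and L.~Schiff.
Impossibility of a quantum speed-up with a faulty oracle.
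In \emph{ICALP}, 2008. arXiv:1202.1027.

\bibitem{TW} E.~Tang and J.~Wright.
Amplitude amplification and estimation require inverses.
arXiv:2507.23787, 2025.

\bibitem{WK} N.~Wiebe and V.~Kliuchnikov.
Floating point representations in quantum circuit synthesis.
\emph{New Journal of Physics}, 15:093041, 2013. arXiv:1305.5528.

\bibitem{YLC} T.~J. Yoder, G.~H. Low, and I.~L. Chuang.
Fixed-point quantum search with an optimal number of queries.
\emph{Physical Review Letters}, 113:210501, 2014.

\end{thebibliography}
\end{document}
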